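\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\sD}{\mathsf D}
\newcommand{\sP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\DReg}{\textup{D-Regret}}

\title{Minimax Optimal and Parameter-Free Policy Optimization\\ in Non-stationary MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic linear kernel (linear mixture) Markov decision processes whose rewards and transitions change over time. For dimension $d$, horizon $H$, $T$ steps and parameter variation $\Delta$, we give a policy optimization algorithm with dynamic regret $\tilde O(dH\sqrt T+d^{5/6}\Delta^{1/3}H^{2/3}T^{2/3})$ whenever $\log|\cA|\le d^2$. A value-iteration variant attains this for every finite action set $\cA$. The bound matches the lower bound in all four parameters. It needs no orthogonality of the features and no knowledge of $\Delta$, and it has no burn-in term. For oblivious adversarial rewards with full-information feedback, the algorithm pays an additional $\tilde O(H\sqrt{TP_T\log|\cA|})$ against benchmark policies of unknown path length $P_T$, and we show that $H\sqrt{TP_T}$ is necessary. The main tool is a confidence interval for drifting linear regression whose bias exceeds the drift by only a logarithmic factor.
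\end{abstract}

\section{Introduction}
Policy optimization updates a randomized policy separately at each state. It can therefore cope with rewards that change arbitrarily between episodes, which greedy methods cannot. If the transitions change too, the learner also has to decide how much of its past data to trust.

\citet{zhong} studied this combination in linear kernel MDPs. Their algorithm PROPO, tuned with knowledge of $\Delta$ and $P_T$, has in its main regime the dynamic regret bound
\[
\tilde O\bigl(d^{5/6}\Delta^{1/3}HT^{2/3}+H^{4/3}T^{2/3}(P_T+\sqrt d\Delta)^{1/3}\bigr).
\]
This assumes that every regression feature is a multiple of a vector from one fixed orthonormal basis. For general features the first term becomes $d\Delta^{1/4}HT^{3/4}$. Their lower bound is $\Omega(d^{5/6}\Delta^{1/3}H^{2/3}T^{2/3})$. Other work has improved individual aspects of this picture, but leaves the following question unanswered.
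\begin{center}
Can one algorithm attain the lower bound for general features,\\ tolerate adversarial rewards, and do so without knowing any variation budget?
\end{center}
There are three obstacles. (i) Least squares amplifies drift when it extrapolates, and treating drift as misspecification still loses a factor $\sqrt d$ in the bias. (ii) The optimal power of $H$ requires variance-dependent bounds, both for estimation and for the policy update. (iii) The usual tests for unknown drift do not apply under adversarial rewards, because returns can change while the transitions stay fixed. We overcome all three. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
& Drift term & Benchmark term & Budgets\\ \hline
PROPO, orthonormal features & $d^{5/6}\Delta^{1/3}HT^{2/3}$ & $H^{4/3}T^{2/3}(P_T+\sqrt d\Delta)^{1/3}$ & known\\
PROPO, general features & $d\Delta^{1/4}HT^{3/4}$ & $H^{4/3}T^{2/3}(P_T+\sqrt d\Delta)^{1/3}$ & known\\
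\citet{li23} & fixed transitions & $H^{3/2}\sqrt{T(1+P_T)}$ & known\\
\citet{li24}, finite $\cS$ & fixed transitions & $\sqrt{HT(1+P_T)}$ & unknown\\ \hline
Theorem~\ref{thm:main} & $d^{5/6}\Delta^{1/3}H^{2/3}T^{2/3}$ & $H\sqrt{TP_T}$ & unknown\\
Lower bounds (Theorem~\ref{thm:lower}) & $d^{5/6}\Delta^{1/3}H^{2/3}T^{2/3}$ & $H\sqrt{TP_T}$ & known\\ \hline
\end{tabular}
\caption{Dynamic regret under adversarial rewards, omitting logarithms (including $\log|\cA|$) and the unavoidable term $dH\sqrt T$. The third row is stated for $P_T\le T/H$. The fourth row treats $\log|\cS|$ as a logarithmic factor, while our bound does not depend on $|\cS|$. For drifting linear rewards our benchmark term is absent, whereas PROPO's remains.}
\label{tab}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We construct confidence intervals for linear regression with a drifting parameter and adaptively chosen inputs. Their widths adapt to the noise variance. Their bias is the unknown drift times a logarithm, with no factor of the dimension or of the window length (Lemma~\ref{lem:ucb}).
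\item We use them in \emph{lifted optimistic policy optimization} (LOPO). With restarts, LOPO attains the minimax dynamic regret in $d,\Delta,H,T$, up to logarithms (Theorem~\ref{thm:tuned}). This closes the gap of $H^{1/3}$ that \citet{zhong} conjectured could be closed, and it removes their orthonormality assumption.
\item We obtain the same bound without knowing $\Delta$ or $P_T$, also under adversarial rewards (Theorem~\ref{thm:main}). This is our main result.
\item We prove that the term $H\sqrt{TP_T}$ cannot be improved by any bound that is independent of $|\cS|$ (Theorem~\ref{thm:lower}(b)).
\end{itemize}

\subsection{Related Work}
\paragraph{Drifting models.} The reduction of \citet{wei} gives the rate $\Delta^{1/3}T^{2/3}$ without prior knowledge in several models. It does not cover adversarial rewards. For linear bandits its dimension factor is $d$, against a lower bound of $d^{2/3}$ \citep{cheung}. For linear bandits with changing action sets and known variation, \citet{hu} obtain the factor $d^{5/6}$ by a reduction to misspecification. Our intervals give $d^{2/3}$ in that problem (Remark~\ref{rem:bandit}). The exponent $5/6$ in our MDP bound has a different origin, namely the normalization of the transition features. For drifting linear mixture MDPs, \citet{wang} obtain $\tilde O(d\Delta^{1/4}HT^{3/4})$ by discounting.

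\paragraph{Adversarial rewards with fixed transitions.} \citet{cai} and \citet{he} bound static regret. \citet{fei} and \citet{li23} bound the dynamic regret of policy optimization. \citet{li24} adapt to unknown $P_T$ by optimizing over occupancy measures. Their benchmark term is smaller than ours when $\log|\cS|\ll H$.

\paragraph{Techniques we build on.} Layered weighted regression with a radius computed from residuals is due to \citet{zhao}. It descends from SupLinUCB \citep{chu}, whose robustness to misspecification was shown by \citet{takemura}. Representing a moving comparator as one fixed vector over wavelet or kernel features of time is known in online convex optimization \citep{zcp,jo}. What we add is a scaling of the time features, different in each layer, that makes the bias dimension-free without enlarging the layers. Our policy update combines fixed share \citep{hw}, used for MDPs by \citet{li23}, with regularized values, used by \citet{lt} to sharpen the dependence on $H$.

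The architecture of our parameter-free algorithm is that of \citet{zhang} for multi-armed bandits. There, a main learner is challenged by randomly tuned subroutines on dyadic intervals, and its rate doubles once they have gained enough. Those subroutines use importance-weighted loss estimates for the arms, which we do not have for policies. We use taxed optimistic values and a retirement test in their place.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The Euclidean norm is $\|x\|$, and $[x]_{[a,b]}$ is the projection of $x$ onto $[a,b]$. The symbols $\lesssim,\gtrsim$ hide absolute constants. For $K$ episodes and failure probability $\zeta\in(0,1)$, let
\[
M=\lceil\log_2K\rceil+1,\qquad \iota=c_0\log(2dT/\zeta),
\]
where $c_0$ is a large absolute constant. In particular $\iota\ge\max\{100,M+1\}$. The notation $\tilde O$ hides powers of $\iota$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(2T)^ce^{-\iota}$, for an absolute constant $c$ that does not depend on $c_0$. We intersect only polynomially many such events, so for large $c_0$ the total failure probability is at most $\zeta$.

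A \emph{dyadic interval} is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[2^{M-1}]$. Each $k\in[K]$ lies in exactly $M$ of them. A prefix or suffix of a dyadic interval is a disjoint union of at most $M$ dyadic intervals. Any interval in $[K]$ is a disjoint union of at most $2M$.

\section{Preliminaries}
\subsection{Non-stationary MDPs}
The state space $\cS$ is a measure space, and the action set $\cA$ is finite with $|\cA|\ge2$. There are $K$ episodes of $H$ steps, and $T=HK$. Episode $k$ has rewards $r_h^k:\cS\times\cA\to[0,1]$ and transition kernels $P_h^k$. The learner chooses a Markov policy $\pi^k$, runs it from a fixed state $s_1$, and collects the return $R_k=\sum_hr_h^k(s_h^k,a_h^k)$. Let $(\PP_h^kV)(s,a)$ be the mean of $V$ under $P_h^k(\cdot|s,a)$. The values of a policy $\pi$ are given by $V_{H+1}^{\pi,k}=0$ and
\[
V_h^{\pi,k}(s)=\bigl\langle\pi_h(\cdot|s),(r_h^k+\PP_h^kV_{h+1}^{\pi,k})(s,\cdot)\bigr\rangle .
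\]
For any benchmark policies $\pi^{*,1},\dots,\pi^{*,K}$, put $v_k^*=V_1^{\pi^{*,k},k}(s_1)$ and
\[
\DReg(T)=\sum_{k=1}^K\bigl(v_k^*-V_1^{\pi^k,k}(s_1)\bigr).
\]
The environment is \emph{oblivious}: rewards, kernels and benchmark are fixed in advance. The benchmark may consist of the optimal policies of the individual episodes.

\subsection{Model Assumptions}
We use the model and the normalization of \citet{zhong}.
\begin{assumption}\label{ass}
For a known map $\psi$ into $\RR^d$ with $\int\|\psi(s,a,s')\|\,\mathrm ds'\le\sqrt d$, we have $P_h^k(s'|s,a)=\psi(s,a,s')^\top\xi_h^k$, where $\|\xi_h^k\|\le\sqrt d$. The rewards follow one of two settings.
\begin{itemize}
\item \emph{Bandit setting.} We have $r_h^k=\phi^\top\theta_h^k$ for a known map $\phi$ into $\RR^d$, with $\|\phi(s,a)\|\le1$ and $\|\theta_h^k\|\le\sqrt d$. Only the rewards along the trajectory are observed.
\item \emph{Adversarial setting.} The functions $r_h^k$ are arbitrary and are revealed after episode $k$. By convention, $\phi=0$ and $\theta_h^k=0$.
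\end{itemize}
\end{assumption}
The variation budgets are
\[
\Delta_T=\sum_{k<K}\sum_h\|\theta_h^{k+1}-\theta_h^k\|,\qquad
\Delta_P=\sum_{k<K}\sum_h\|\xi_h^{k+1}-\xi_h^k\|,\qquad \Delta=\Delta_T+\Delta_P .
\]
The benchmark has path length $P_T=\sum_{k<K}\chi_k$, where $\chi_k=\sum_h\sup_s\|\pi_h^{*,k+1}(\cdot|s)-\pi_h^{*,k}(\cdot|s)\|_1$. Our bounds involve only the smaller quantity $P_T^\circ=\sum_{k<K}\chi_k^\circ$. Here $\chi_k^\circ=\min\{2,\chi_k\}$ in the adversarial setting and $\chi_k^\circ=0$ in the bandit setting.

We treat the two settings together. Let $\bar r_h^k=r_h^k$ in the adversarial setting and $\bar r_h^k=0$ in the bandit setting. For $V:\cS\to[0,H]$ define vectors in $\RR^{2d}$ by
\[
x_V(s,a)=\frac12\Bigl(\phi(s,a),\ \frac1{H\sqrt d}\int\psi(s,a,s')V(s')\,\mathrm ds'\Bigr),\qquad
\vartheta_h^k=2\bigl(\theta_h^k,\ H\sqrt d\,\xi_h^k\bigr).
\]
Then
\begin{equation}\label{eq:linear}
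r_h^k+\PP_h^kV=\bar r_h^k+x_V^\top\vartheta_h^k,\qquad \|x_V(s,a)\|\le1,\qquad\|\vartheta_h^k\|\le4dH .
\end{equation}

\section{Minimax Lower Bound}
\begin{theorem}\label{thm:lower}
Let $H\ge3$ and fix any algorithm, which may know the budgets.
\begin{enumerate}
\item[(a)] Let $d\ge4$ and $\Delta\ge0$. There is an instance with $|\cA|=2^{d-1}$, fixed and known linear rewards, and $\Delta_P\le\Delta$, on which the regret against the optimal policies satisfies
\[
\EE\,\DReg(T)\gtrsim\min\bigl\{T,\ dH\sqrt T+d^{5/6}\Delta^{1/3}H^{2/3}T^{2/3}\bigr\}.
\]
\item[(b)] Let $K\ge H$ and $P\ge0$. In the adversarial setting there are an instance with $|\cA|=2$ and fixed, known transitions, and a benchmark with $P_T\le P$, such that
\[
\EE\,\DReg(T)\gtrsim\min\bigl\{T,\ H\sqrt{T(1+P)}\bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For (a), a hard two-state MDP is redrawn periodically. For (b), the states form a binary tree. By changing its action at a single step, the benchmark enters a new subtree, where it has stored order $H$ bits about the coming rewards. Appendix~\ref{app:lower} has the proof.
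\end{proof}
The rates in (a) are due to \citet{zhou} and \citet{zhong}. We include a proof so that the statement covers all parameter ranges under the exact normalization of Assumption~\ref{ass}.

\section{Algorithm and Theory}
\subsection{Lifted Regression}\label{sec:reg}
A \emph{regressor} operates during an interval $J\subseteq[K]$. At time $k\in J$ it provides a prediction $\hat f^k(x)$ and a width $\Gamma^k(x)$ for every $x\in\RR^{2d}$ with $\|x\|\le1$. It may then receive one sample $(x_k,y_k)$.

Let $u_k=(\one\{k\in I\})_I$, with $I$ ranging over the dyadic intervals. Put $\rho_\ell=2^{-\ell}/(10\sqrt\iota)$ for $0\le\ell\le M$. Each \emph{level} $\ell\in[M]$ uses the lifted feature
\begin{equation}\label{eq:lift}
z_\ell(x,k)=\Bigl(\frac{4d}{\rho_\ell}\,x,\ \ \frac{\rho_\ell}{2\sqrt M}\,x\otimes u_k\Bigr).
\end{equation}
It stores a list of pairs $(\tilde z_i,\tilde y_i)$, initially empty, and maintains
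\[
\Lambda_\ell=I+\sum_i\tilde z_i\tilde z_i^\top,\qquad
\cL_\ell=\min_\omega\Bigl\{\|\omega\|^2+\sum_i(\tilde y_i-\tilde z_i^\top\omega)^2\Bigr\},
\]
along with the minimizer $\hat\omega_\ell$. Level $\ell$ \emph{covers} $x$ at time $k$ if $\|z_\ell(x,k)\|_{\Lambda_\ell^{-1}}\le\rho_\ell$. The \emph{depth} of $x$ is the largest $\ell\in\{0,\dots,M\}$ such that levels $1,\dots,\ell$ all cover $x$.

\paragraph{Prediction.} If $x$ has depth $0$, set $\hat f^k(x)=0$ and $\Gamma^k(x)=H$. If it has depth $\ell\ge1$, set
\[
\hat f^k(x)=z_\ell(x,k)^\top\hat\omega_\ell,\qquad \Gamma^k(x)=\rho_\ell^2\bigl(20\sqrt{\iota\cL_\ell}+34\iota H\bigr).
\]
\paragraph{Update.} If $x_k$ has depth $M$, discard the sample. If it has depth $\ell<M$, let $z=z_{\ell+1}(x_k,k)$ and $\lambda=\rho_{\ell+1}/\|z\|_{\Lambda_{\ell+1}^{-1}}$, which is less than $1$. Append $(\lambda z,\lambda y_k)$ to level $\ell+1$.

\subsection{LOPO}
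A copy of LOPO$(\kappa)$, with $\kappa>0$, lives on an interval $J$ (Algorithm~\ref{alg:lopo}). In each episode it may be \emph{selected}, which means that its policy is executed and it receives the trajectory. Selection may depend on the past in any way, but is decided before the trajectory is drawn. The copy updates its policy and reports an optimistic value $U^k$ whether or not it is selected.

\begin{algorithm}[ht]
\caption{Lifted Optimistic Policy Optimization, LOPO$(\kappa)$}\label{alg:lopo}
\begin{algorithmic}[1]
\STATE Set $\alpha=\kappa/(4H^2)$. Start with the uniform policy and an empty regressor for each $h\in[H]$.
\FOR{$k\in J$}
\STATE Offer the policy $\pi^k$ and wait until episode $k$ ends. Set $V_{H+1}^k=0$.
\FOR{$h=H,\dots,1$}
\STATE $x_h^k=x_{V_{h+1}^k}$ and $Q_h^k=\bigl[\bar r_h^k+\hat f_h^k(x_h^k)+\Gamma_h^k(x_h^k)\bigr]_{[0,H-h+1]}$.
\STATE $V_h^k(s)=\alpha^{-1}\log\sum_a\pi_h^k(a|s)\exp\{\alpha Q_h^k(s,a)\}$.
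\STATE $\pi_h^{k+1}(a|s)=(1-\frac1{2K})\,\pi_h^k(a|s)\exp\{\alpha(Q_h^k(s,a)-V_h^k(s))\}+\frac1{2K|\cA|}$.
\ENDFOR
\STATE Report $U^k=V_1^k(s_1)$.
\STATE If selected, give each regressor $h$ the input $x_h^k(s_h^k,a_h^k)$ with the response $(r_h^k-\bar r_h^k)(s_h^k,a_h^k)+V_{h+1}^k(s_{h+1}^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We have $0\le V_h^k\le H-h+1$. The functions $Q_h^k$ and $V_h^k$ are computed after episode $k$, but depend on neither its trajectory nor its selection.

\paragraph{Value-iteration variant.} In the bandit setting $Q_h^k$ can be computed before episode $k$. One may then take $V_h^k=\max_aQ_h^k(\cdot,a)$ and let $\pi_h^k$ be greedy.

\subsection{Regret Analysis}
Let $\bar d=d+\sqrt{\log|\cA|}$ for LOPO, and $\bar d=d$ for the value-iteration variant. With a large absolute constant $c_1$, put $C=c_1\iota^3\bar dH^{3/2}$. For an interval $J$ define
\[
D_{h,J}=\sum_{k:\,k,k+1\in J}\|\vartheta_h^{k+1}-\vartheta_h^k\|,\qquad
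\sD_J=c_1\iota\sum_hD_{h,J},\qquad
\sP_J=4H^3(\iota+\log|\cA|)\sum_{k:\,k,k+1\in J}\chi_k^\circ .
\]
We drop the subscript when $J=[K]$. Our target rate is
\[
\cR=\max\bigl\{C\sqrt K,\ (C^2\sD)^{1/3}K^{2/3},\ \sqrt{K\sP}\bigr\}.
\]
Since $\sD\le2c_1\iota(\Delta_T+H\sqrt d\Delta_P)$,
\begin{equation}\label{eq:rate}
\cR\lesssim\iota^3\Bigl(\bar dH\sqrt T+\bar d^{2/3}\bigl(H\Delta_T+H^2\sqrt d\,\Delta_P\bigr)^{1/3}T^{2/3}+H\sqrt{TP_T^\circ\log|\cA|}\Bigr).
\end{equation}
For a \emph{budget} $B\in[C\sqrt K,CK]$, let $w=(CK/B)^2\in[1,K]$. The algorithm Restart$(B)$ cuts time into blocks of $\lfloor w\rfloor$ episodes and runs a new copy of LOPO$(B/K)$ on each block.

\begin{theorem}[Known budgets]\label{thm:tuned}
Suppose Assumption~\ref{ass} holds and $\cR\le B\le CK$. Then Restart$(B)$, selected in every episode, satisfies $\DReg(T)\le11B$ with probability at least $1-\zeta$.
\end{theorem}
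\begin{proof}See Appendix~\ref{app:tuned}.\end{proof}
If $\cR>CK$, then every algorithm has regret at most $T\le\cR$.

\subsection{Computational Complexity}
The lifted features have dimension $O(dK)$, and each step of LOPO is a ridge regression or a closed-form update. For finite $\cS$ the running time is therefore polynomial in $|\cS|,|\cA|,d,H,K$. The algorithm of the next section runs at most $M+1$ copies at a time. For infinite $\cS$ we assume that the integrals defining $x_V$ can be evaluated.

\section{Parameter-Free Algorithm}
Algorithm~\ref{alg:free} proceeds in phases, each with a guess $B$ of $\cR$. A \emph{main learner} runs Restart$(B)$. Dyadic intervals $J$ carry \emph{challengers}, which are new copies of LOPO. A challenger is selected more often when its reported values, less a random tax $3\kappa_J$, exceed the main learner's returns. The tax pays for its optimism. When the challengers have gained enough over the main learner, $B$ doubles.

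\begin{algorithm}[ht]
\caption{Parameter-free LOPO}\label{alg:free}
\begin{algorithmic}[1]
\STATE Set $B=C\sqrt K$ and $t_0=1$.
\STATE\label{line:phase} \textbf{New phase.} Discard all learners. Start Restart$(B)$ at $t_0$ as the main learner. Set $F=C^2K/B$.
\STATE For each dyadic $J\subseteq[t_0,K]$, draw $\Theta_J$ uniformly and independently from $[0,F]$. Set
\[\kappa_J=C/\sqrt{|J|}+\Theta_J/|J|,\qquad \eta_J=\kappa_J/(4\iota^2H^2),\qquad p_J=1,\qquad O_J=0 .\]
If $\kappa_J\le H$, then $J$ gets a challenger LOPO$(\kappa_J)$, which is \emph{active} during $J$ until retired.
\FOR{$k=t_0,\dots,K$}
\STATE Draw $\sigma_k$ uniformly from $\{0,\dots,M\}$. If $\sigma_k=0$, select the main learner.
\STATE If $\sigma_k\ge1$ and the dyadic $J\ni k$ of length $2^{\sigma_k-1}$ has an active challenger, select it with probability $p_J$.
\STATE Execute the selected learner's policy. If none is selected, execute the main learner's policy and give the trajectory to no learner.
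\STATE Set $\hat v_k=(M+1)R_k\one\{\sigma_k=0\}$.
\FOR{each active challenger $J$, with report $U_J^k$}
\STATE Set $g_J^k=U_J^k-\hat v_k-3\kappa_J$ and $p_J\leftarrow\min\{1,p_J(1+\eta_Jg_J^k)\}$.
\STATE If $J$ was selected, add $U_J^k-R_k-3\kappa_J$ to $O_J$. If $O_J>C^2/\kappa_J$, retire $J$.
\ENDFOR
\STATE If $G_k:=\sum_{i=t_0}^k(R_i-\hat v_i)\ge40\iota^2B$ and $k<K$, double $B$, set $t_0=k+1$ and go to line~\ref{line:phase}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Doubling requires $40\iota^2B\le HK$. Hence $B\le CK$ throughout, and there are at most $M$ phases. Also $F\le C\sqrt K\le B$.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumption~\ref{ass} holds, in either setting. Algorithm~\ref{alg:free} uses no knowledge of $\Delta_T$, $\Delta_P$ or $P_T$, and with probability at least $1-\zeta$,
\[
\DReg(T)\lesssim\iota^7\Bigl(\bar dH\sqrt T+\bar d^{2/3}\bigl(H\Delta_T+H^2\sqrt d\,\Delta_P\bigr)^{1/3}T^{2/3}+H\sqrt{TP_T^\circ\log|\cA|}\Bigr).
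\]
In particular, if $\log|\cA|\le d^2$, the regret is
\begin{align*}
&\tilde O\bigl(dH\sqrt T+d^{5/6}\Delta^{1/3}H^{2/3}T^{2/3}\bigr)&&\text{in the bandit setting,}\\
&\tilde O\bigl(dH\sqrt T+d^{5/6}\Delta_P^{1/3}H^{2/3}T^{2/3}+H\sqrt{TP_T\log|\cA|}\bigr)&&\text{in the adversarial setting.}
\end{align*}
With the value-iteration variant, the first of these bounds holds for every finite $\cA$.
\end{theorem}
\begin{proof}Section~\ref{sec:sketch} outlines the argument, and Appendix~\ref{app:main} completes it.\end{proof}

\paragraph{Optimality of the Bounds.} Regret never exceeds $T$. So in the bandit setting, Theorems~\ref{thm:lower}(a) and~\ref{thm:main} determine the minimax regret up to logarithms, for all $d\ge4$, $H\ge3$, $K$ and $\Delta$. In the adversarial setting, Theorem~\ref{thm:lower} gives one family of instances that matches the first two terms, and another with $|\cA|=2$ that matches the third. We do not claim a matching lower bound for every prescribed pair $(\Delta_P,P_T)$.

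\section{Proof Sketch of Theorem~\ref{thm:main}}\label{sec:sketch}
For one copy of LOPO we write $v_k^*-R_k=(v_k^*-U^k)+(U^k-R_k)$. The first part is a mirror descent term, and it is controlled in all episodes. The second part is a prediction error, and it is controlled in the selected episodes. Both rest on one confidence bound. The lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Confidence Bound}
\begin{lemma}\label{lem:ucb}
Let $(\vartheta^k)_{k\in J}$ be fixed vectors of norm at most $4dH$, and let $D=\sum_{k,k+1\in J}\|\vartheta^{k+1}-\vartheta^k\|$. Suppose the samples of a regressor satisfy $\|x_k\|\le1$ and $y_k=x_k^\top\vartheta^k+\varepsilon_k$. Suppose also that $|\varepsilon_k|\le H$, and that $\varepsilon_k$ has mean zero given the past, the decision to sample, and $x_k$. Then w.h.p.\ the following hold.
\begin{enumerate}
\item[(i)] For all $k\in J$ and all $x$ with $\|x\|\le1$ and $|x^\top\vartheta^k|\le H$,
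\[|\hat f^k(x)-x^\top\vartheta^k|\le\Gamma^k(x)+4MD .\]
\item[(ii)] For every $N$, with sums taken over the first $N$ samples,
\[\sum\Gamma^k(x_k)\le1600\,d\iota^3\Bigl(\sqrt{\textstyle\sum\varepsilon_k^2}+H\Bigr)+2MND .\]
\end{enumerate}
\end{lemma}
The reason for the scaling in \eqref{eq:lift} is as follows. In the lifted space, the drift becomes a fixed vector of norm at most $2MD/\rho_\ell$. A covered input has uncertainty at most $\rho_\ell$, so the bias is $O(MD)$. The lifted space is large, but the second block of $z_\ell$ has squared norm at most $\rho_\ell^2/4$. Each stored sample raises $\log\det\Lambda_\ell$ by about $\rho_\ell^2$, so most of the increase must come from the first block, which has dimension $2d$.

\begin{remark}\label{rem:bandit}
Consider a linear bandit with $K$ rounds and adaptively changing action sets. Let actions, parameters and noise have norm at most $1$, and let the total drift $D$ be known. Use the regressor with $H=1$, restart it every $w$ rounds, and maximize $\hat f^k+\Gamma^k$ to within $1/K$. By (i), a round in a block with drift $D'$ has regret at most $2\Gamma^k(x_k)+8MD'+1/K$. By (ii), the total is $\tilde O(dK/\sqrt w+wD)$. The best $w$ gives $\tilde O(d\sqrt K+d^{2/3}D^{1/3}K^{2/3})$.
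\end{remark}

\subsection{Online Mirror Descent Term}
\begin{lemma}\label{lem:omd}
For LOPO$(\kappa)$ on $J$, w.h.p.\ for all $t\in J$,
\[
\sum_{k\in J,\,k\le t}(v_k^*-U^k)\le\frac{C^2+\sP_J}{\kappa}+|J|\,\sD_J .
\]
\end{lemma}

\subsection{Model Prediction Error Term}
\begin{lemma}\label{lem:err}
For LOPO$(\kappa)$ on $J$, w.h.p.\ for every $N$, the first $N$ selected episodes satisfy
\[
\sum(U^k-R_k)\le\kappa N+C\sqrt N+N\sD_J .
\]
\end{lemma}

\subsection{Adaptation Term}
Fix a phase, with first episode $t_0$ and budget $B$. For an interval $J$ let $A_J=\sum_{k\in J}(v_k^*-\hat v_k)$, which estimates the main learner's regret on $J$. Then
\begin{equation}\label{eq:split}
\sum_{k=t_0}^t(v_k^*-R_k)=A_{[t_0,t]}-G_t .
\end{equation}
Call $J$ \emph{calm} if $\sP_J\le C^2$ and $\sD_J\le C/\sqrt{|J|}$. For dyadic $J$ let
\[
X_J=\bigl(A_J-7\kappa_J|J|\bigr)_+=\bigl(A_J-7C\sqrt{|J|}-7\Theta_J\bigr)_+ .
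\]
\begin{lemma}\label{lem:gain}
W.h.p., for all $t$ in the phase, $G_t\ge\iota^{-1}\sum_JX_J-10\iota^2B$. The sum is over all calm dyadic $J\subseteq[t_0,t]$.
\end{lemma}
If $B<\cR$, this lemma forces the phase to end before its regret exceeds $\tilde O(\cR)$. If $B\ge\cR$, the main learner has regret $\tilde O(B)$. A phase that ends by doubling then has negative regret, which pays for the next phase.

\section{Conclusion}
Policy optimization attains the minimax dynamic regret of non-stationary linear kernel MDPs, with general features and unknown variation. It extends to adversarial rewards at a cost that is optimal in $H$, $T$ and $P_T$. The parameter-free guarantee uses the obliviousness of the environment, and we have not tried to reduce its logarithmic factors. It remains open whether the drift term can be reduced against a benchmark that barely moves.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
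In both parts we draw a random instance that always meets the budget, and bound its average regret from below. Some realization then satisfies the bound.

\paragraph{Part (a).} Let
\[
n=\Bigl\lceil\max\bigl\{d^2H,\ \min\{K,(K\sqrt{dH}/\Delta)^{2/3}\}\bigr\}\Bigr\rceil,\qquad \epsilon=\frac1{32\sqrt{nH}},\qquad\delta=\frac1{4H},
\]
where the minimum is $K$ if $\Delta=0$. The states are $0$, which is initial, and $1$, which is absorbing. The reward equals the state, and $\cA=\{\pm1\}^{d-1}$. Set
\[
\psi(0,a,1)=(\delta,a/4),\quad\psi(0,a,0)=(1-\delta,-a/4),\quad\psi(1,a,1)=(1,0),\quad\psi(1,a,0)=0,
\]
and $\xi_h=(1,4\mu_h)$ with $\mu_h\in\{\pm\epsilon\}^{d-1}$. Since $d\epsilon\le1/(32H)$, the probability $\delta+\langle a,\mu_h\rangle$ of leaving state $0$ lies in $[1/(8H),1/(2H)]$. Assumption~\ref{ass} holds because $1+\sqrt{d-1}/2\le\sqrt d$ and $\|\xi_h\|\le2$.

Cut the episodes into segments of length $n$. In each segment draw all $\mu_h$ uniformly and independently. If $n\ge K$ there is no variation. Otherwise $\Delta_P\le(K/n)\cdot8H\epsilon\sqrt d\le K\sqrt{dH}\,n^{-3/2}\le\Delta$.

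Under any policy, a trajectory in state $0$ stays there to the end of the episode with probability at least $1/2$. So for $h\le H/2$ the optimal values satisfy $V_{h+1}^*(1)-V_{h+1}^*(0)\ge H/4$. The regret of an episode is the expected sum of the gaps $V_h^*(s_h)-Q_h^*(s_h,a_h)$. It is therefore at least
\[
\frac H4\cdot2\epsilon\sum_{h\le H/2}\sum_{j<d}\Pr\bigl(s_h=0,\ a_{h,j}\ne\operatorname{sign}\mu_{h,j}\bigr).
\]
Fix all signs except that of $\mu_{h,j}$ in the current segment. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. Hence the two laws of the history have divergence at most $n\cdot4\epsilon^2\cdot16H=1/16$. By Pinsker's inequality their total variation distance is at most $1/4$. The two error probabilities thus sum to at least $1/2-1/4$, and each probability in the display averages at least $1/8$. The total regret is $\gtrsim KdH^2\epsilon\gtrsim dH^{3/2}K/\sqrt n$. Substituting $n$ proves (a).

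\paragraph{Part (b).} Let $b=\lfloor H/3\rfloor$, $m=\min\{1+\lfloor P/4\rfloor,\lfloor K/b\rfloor\}$ and $n=\lfloor K/(mb)\rfloor$. The state is the binary string of the actions taken so far. This deterministic kernel satisfies Assumption~\ref{ass} with a single nonzero feature coordinate.

Split the first $mbn$ episodes into groups of $n$, indexed by $(i,j)\in[m]\times[b]$ in lexicographic order. In each episode of group $(i,j)$ toss a fair coin. Pay reward $1$ in each of the last $b$ steps if action number $b+j$ equals the coin. All other rewards are zero. Any learner earns $b/2$ in expectation in such an episode.

Let $c_{ij}$ be a majority outcome of the coins in group $(i,j)$. Assign to the indices $i$ the successive words of a cyclic Gray code on $\{0,1\}^b$, so that consecutive words differ in one bit. Call each pass through the code a cycle. In the groups with first index $i$, the benchmark spells the word of $i$ with its first $b$ actions. At step $b+j$ it plays $c_{i'j}$, where $i'$ is the index in the current cycle whose word is a prefix of the state. It plays $0$ wherever this leaves the action unspecified, and it does not change after episode $mbn$.

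Increasing $i$ costs $2$ in path length, plus at most $2b$ when a new cycle starts. Hence $P_T\le(m-1)(2+2b/2^b)\le P$. The majority count of $n$ fair coins exceeds $n/2$ by $\gtrsim\sqrt n$ in expectation. So the expected regret is $\gtrsim mb^2\sqrt n\gtrsim\sqrt{H^3Km}$, which proves (b).\qed

\section{Proofs of Lemmas in Section~\ref{sec:sketch}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:ucb}}
In Steps 1--4 we fix a level and drop its index. Note that $20\rho\sqrt\iota\le1$. A subscript $n$ refers to the level after it has stored $n$ samples. By construction, $\|\tilde z_n\|_{\Lambda_{n-1}^{-1}}=\rho$.

\paragraph{Step 1: the path is one fixed vector.} Let $k_0=\min J$. Writing the suffix $\{j+1,\dots,2^{M-1}\}$ as a union of dyadic intervals gives a $0/1$ vector $\bar u_j$ with $\|\bar u_j\|^2\le M$ and $u_k^\top\bar u_j=\one\{k>j\}$. Define
\[
\omega=\Bigl(\frac\rho{4d}\,\vartheta^{k_0},\ \ \frac{2\sqrt M}\rho\sum_{j:\,j,j+1\in J}(\vartheta^{j+1}-\vartheta^j)\otimes\bar u_j\Bigr).
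\]
Then for all $k\in J$ and all $x$,
\begin{equation}\label{eq:omega}
z(x,k)^\top\omega=x^\top\vartheta^k,\qquad\|\omega\|\le\rho H+2MD/\rho .
\end{equation}
In particular $\tilde y_i=\tilde z_i^\top\omega+\tilde\varepsilon_i$, where $\tilde\varepsilon_i$ is the original noise times a predictable weight in $[0,1]$.

\paragraph{Step 2: the level stays small.} We have $\det\Lambda_n=(1+\rho^2)^n\ge e^{3n\rho^2/4}$. By Fischer's inequality, $\det\Lambda_n$ is at most the product of the determinants of the two diagonal blocks given by \eqref{eq:lift}. The first block has size $2d$. Its eigenvalues are at most $1+16d^2K/\rho^2\le e^\iota$, because $\rho^{-2}\le1600\iota K^2$ and $c_0$ is large. The second block is $I$ plus a positive semidefinite matrix of trace at most $n\rho^2/4$, so its determinant is at most $e^{n\rho^2/4}$. Thus $3n\rho^2/4\le2d\iota+n\rho^2/4$, that is,
\begin{equation}\label{eq:size}
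n\le4d\iota/\rho^2 .
\end{equation}

\paragraph{Step 3: the noise.} This step follows the method of \citet{dani} and \citet{zhao}. Put $S_n=\sum_{i\le n}\tilde z_i\tilde\varepsilon_i$, $Z_n=\|S_n\|_{\Lambda_n^{-1}}$ and $E_n=\sum_{i\le n}\tilde\varepsilon_i^2$. We claim that w.h.p., for all $n$,
\begin{equation}\label{eq:noise}
Z_n\le16\iota H\rho+10\rho\sqrt{\iota E_n}.
\end{equation}
Let $\gamma_n=\tilde z_n^\top\Lambda_n^{-1}S_{n-1}$, which is predictable. Since $\Lambda_n\succeq\Lambda_{n-1}$, we have $|\gamma_n|\le\rho Z_{n-1}$ and
\[
Z_n^2\le Z_{n-1}^2+2\gamma_n\tilde\varepsilon_n+\rho^2\tilde\varepsilon_n^2 .
\]
Consider the thresholds $b=2^j\cdot16\iota H\rho$ for $0\le j<M$. For each of them, apply Lemma~\ref{lem:conc}(c) to the martingale differences $8\iota b^{-2}\gamma_i\tilde\varepsilon_i\one\{Z_{i-1}\le b\}$, which are bounded by $1/2$. If $n'$ is the first index with $Z_{n'}>b$, we get
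\[
b^2<\frac{b^2}{4\iota}\Bigl(\frac{64\iota^2\rho^2E_{n'}}{b^2}+\iota\Bigr)+\rho^2E_{n'} .
\]
So $Z_n>b$ implies $b\le5\rho\sqrt{\iota E_n}$. Since $E_n\le KH^2$, the largest threshold is never exceeded. If $Z_n$ exceeds the smallest one, take the largest threshold $b$ that it exceeds. Then $Z_n\le2b\le10\rho\sqrt{\iota E_n}$. This proves \eqref{eq:noise}.

\paragraph{Step 4: proof of (i).} Let $\beta=\|\hat\omega-\omega\|_\Lambda$. From $\hat\omega-\omega=\Lambda^{-1}(S-\omega)$ we get $\beta\le Z+\|\omega\|$. Expanding the ridge objective around its minimizer gives
\begin{equation}\label{eq:ridge}
\|\omega\|^2+E=\cL+\beta^2 .
\end{equation}
Hence $\sqrt E\le\sqrt\cL+\beta$. Insert this in \eqref{eq:noise} and use $10\rho\sqrt\iota\le1/2$ to obtain
\[
\beta\le2\|\omega\|+32\iota H\rho+20\rho\sqrt{\iota\cL}.
\]
If the level covers $x$, then by \eqref{eq:omega} its prediction error is at most
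\[
\rho\beta\le\rho^2\bigl(20\sqrt{\iota\cL}+34\iota H\bigr)+4MD .
\]
This proves (i) at positive depth. At depth $0$ it follows from $|x^\top\vartheta^k|\le H$.

\paragraph{Step 5: proof of (ii).} Let $\cE=\sum\varepsilon_k^2$ over the first $N$ samples. By \eqref{eq:ridge}, every level satisfies $\sqrt\cL\le\sqrt\cE+\|\omega\|$ while these samples arrive. By \eqref{eq:omega} and $20\rho_\ell\sqrt\iota\le1$, a sample of depth $\ell\ge1$ has
\[
\Gamma^k(x_k)\le100\iota\rho_\ell^2(\sqrt\cE+H)+2MD .
\]
This also holds for $\ell=0$, since $100\iota\rho_0^2=1$. At most $16d\iota/\rho_\ell^2$ samples have depth $\ell$. For $\ell<M$ this is \eqref{eq:size} for level $\ell+1$, and for $\ell=M$ it follows from $K\le\rho_M^{-2}$. Summing over the $M+1\le\iota$ depths proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:omd}}
By \eqref{eq:linear}, Lemma~\ref{lem:ucb} applies to regressor $h$, with noise $\varepsilon_h^k=V_{h+1}^k(s_{h+1}^k)-(\PP_h^kV_{h+1}^k)(s_h^k,a_h^k)$. Let $e_h^k=Q_h^k-r_h^k-\PP_h^kV_{h+1}^k$. The function $r_h^k+\PP_h^kV_{h+1}^k$ takes values in the interval to which $Q_h^k$ is clipped. So w.h.p., at all $(s,a)$,
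\begin{equation}\label{eq:opt}
-4MD_{h,J}\le e_h^k\le2\Gamma_h^k(x_h^k)+4MD_{h,J}.
\end{equation}

Let $k_0=\min J$. Consider the MDP of episode $k$ with each $\vartheta_h^k$ replaced by $\vartheta_h^{k_0}$. Write $\tilde V^{\pi,k}$ for the value of $\pi$ at $s_1$ in this MDP, and $\tilde\EE_\pi$ for expectation under $\pi$ and the kernels $P_h^{k_0}$. For any functions $V_h:\cS\to[0,H]$ with $V_{H+1}=0$, telescoping gives
\[
\tilde V^{\pi,k}-V_1(s_1)=\sum_h\tilde\EE_\pi\bigl[(\bar r_h^k+x_{V_{h+1}}^\top\vartheta_h^{k_0})(s_h,a_h)-V_h(s_h)\bigr].
\]
Taking $V_h=V_h^{\pi,k}$ shows that $|\tilde V^{\pi,k}-V_1^{\pi,k}(s_1)|\le\sum_hD_{h,J}$.

In the adversarial setting put $\tilde\pi^k=\pi^{*,k}$. In the bandit setting $\tilde V^{\pi,k}$ does not depend on $k$, and we let all $\tilde\pi^k$ equal one maximizer of it among $\{\pi^{*,j}:j\in J\}$. In both cases $v_k^*\le\tilde V^{\tilde\pi^k,k}+\sum_hD_{h,J}$. Let $q_h^k$ be the law of $(s_h,a_h)$ under $\tilde\EE_{\tilde\pi^k}$. Coupling the actions step by step gives $\|q_h^{k+1}-q_h^k\|_1\le\chi_k^\circ$. Now take $V_h=V_h^k$ in the identity and use \eqref{eq:opt}:
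\begin{equation}\label{eq:pd}
v_k^*-U^k\le\sum_h\langle q_h^k,Q_h^k-V_h^k\rangle+(4M+2)\sum_hD_{h,J}.
\end{equation}
The last term is at most $\sD_J$. For the value-iteration variant $Q_h^k\le V_h^k$, and the proof is complete.

For LOPO, let $L=\iota+\log|\cA|$ and $\lambda_h^k=-\log\pi_h^k$, so that $0\le\lambda_h^k\le L$. The policy update gives $\alpha(Q_h^k-V_h^k)\le\lambda_h^k-\lambda_h^{k+1}+1/K$. Summation by parts yields
\[
\alpha\sum_{k=k_0}^t\langle q_h^k,Q_h^k-V_h^k\rangle
\le1+\langle q_h^{k_0},\lambda_h^{k_0}\rangle+\sum_{k=k_0}^{t-1}\langle q_h^{k+1}-q_h^k,\lambda_h^{k+1}\rangle
\le L\Bigl(2+\sum_{k=k_0}^{t-1}\chi_k^\circ\Bigr).
\]
Sum over $h$ and insert the result in \eqref{eq:pd}. The lemma follows from $H/\alpha=4H^3/\kappa$ and $8H^3L\le C^2$.\qed

\subsection{Proof of Lemma~\ref{lem:err}}
The claim is trivial if $\kappa\ge H$, so assume $\alpha\le1/(4H)$. We use a total variance argument in the style of \citet{azar}. Fix a selected episode $k$, and let $\EE_k$ condition on everything before its trajectory. Evaluate all functions along the trajectory and omit the superscript $k$. Define
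\[
\bar Q_h=\langle\pi_h(\cdot|s_h),Q_h(s_h,\cdot)\rangle,\qquad\nu_h=Q_h-\bar Q_h,\qquad j_h=V_h-\bar Q_h,
\]
\[
Y_k=\sum_h(e_h)_+,\qquad W_k=\EE_k\sum_h(\varepsilon_h^2+\nu_h^2).
\]
Jensen's inequality gives $j_h\ge0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\EE_kj_h\le\alpha\EE_k\nu_h^2$. Both facts hold for the value-iteration variant too, where $j_h=\nu_h=0$.

Now $\EE_k(\varepsilon_h^2+\nu_h^2)=\EE_k[V_{h+1}^2-(\PP_hV_{h+1})^2+Q_h^2-\bar Q_h^2]$. Summing over $h$ and shifting the index of $V_{h+1}^2$,
\begin{align*}
W_k&\le\EE_k\sum_h\bigl[(V_h^2-\bar Q_h^2)+(Q_h^2-(\PP_hV_{h+1})^2)\bigr]\\
&\le2H\,\EE_k\sum_h\bigl[j_h+r_h+(e_h)_+\bigr]\le\tfrac12W_k+2H^2+2H\,\EE_kY_k .
\end{align*}
So $W_k\le4H^2+4H\EE_kY_k$. Telescoping gives $U^k-R_k=\sum_h(e_h+j_h-\varepsilon_h-\nu_h)$, and hence
\begin{equation}\label{eq:gap}
\EE_k(U^k-R_k)\le\EE_kY_k+\alpha W_k\le\kappa+2\EE_kY_k .
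\end{equation}

From now on, sums over $k$ range over the first $N$ selected episodes. Put $\bar Y=\sum_k\EE_kY_k$, $\cE=\sum_{k,h}(\varepsilon_h^k)^2$ and $D=\sum_hD_{h,J}$. We have $Y_k\le H^2$ and $\sum_h(\varepsilon_h^k)^2\le H^3$. By Lemma~\ref{lem:conc}(b), w.h.p.\ for all $N$,
\[
\cE\le8H^2N+8H\bar Y+H^3\iota,\qquad\bar Y\le2\sum_kY_k+2H^2\iota .
\]
By \eqref{eq:opt}, Lemma~\ref{lem:ucb}(ii) and the Cauchy--Schwarz inequality over $h$,
\[
\sum_kY_k\lesssim d\iota^3\bigl(\sqrt{H\cE}+H^2\bigr)+\iota ND .
\]
Together these give $\bar Y\lesssim d\iota^3(\sqrt{H^3N}+H\sqrt{\bar Y}+H^2\sqrt\iota)+\iota ND$, and therefore
\[
\bar Y\lesssim d\iota^3\sqrt{H^3N}+d^2\iota^6H^2+\iota ND .
\]
We also have the trivial bound $\sum_k\EE_k(U^k-R_k)\le HN$, and $\min\{HN,d^2\iota^6H^2\}\le d\iota^3\sqrt{H^3N}$. With \eqref{eq:gap} this gives
\[
\sum_k\EE_k(U^k-R_k)-\kappa N\lesssim d\iota^3\sqrt{H^3N}+\iota ND .
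\]
By Lemma~\ref{lem:conc}(a) and a union bound over $N$, removing the expectations costs at most $H\sqrt{2N\iota}$. No constant above depends on $c_1$, so the lemma holds once $c_1$ is large.\qed

\subsection{Proof of Lemma~\ref{lem:gain}}
Condition on the history before $t_0$. We analyze the phase as if it continued to episode $K$ without the doubling test. The actual phase is an initial part of this \emph{extended phase}. Let $p_J^k$ be the value of $p_J$ at the start of episode $k$.

\paragraph{Step 1: a martingale.} Define
\[
\Xi_k=R_k-\hat v_k-\frac1{M+1}\sum_{J\text{ active}}p_J^kg_J^k+\sum_J\one\{J\text{ selected}\}(U_J^k-R_k-3\kappa_J).
\]
Let $v$ and $v_J$ be the true values, in episode $k$, of the policies offered by the main learner and by $J$. Condition on the past and on all $\Theta_J$. This determines $v,v_J,p_J^k$ and $U_J^k$. The mean of $\hat v_k$ is $v$, and the mean of $\Xi_k$ is
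\[
\frac1{M+1}\sum_{J\text{ active}}p_J^k\bigl[(v_J-v)-(U_J^k-v-3\kappa_J)+(U_J^k-v_J-3\kappa_J)\bigr]=0 .
\]
Also $|\Xi_k|\le4\iota H$, and $4\iota H\sqrt{2K\iota}\le B$. By the retirement rule, $O_J\le C^2/\kappa_J+H\le2C^2/\kappa_J$ at all times. So Lemma~\ref{lem:conc}(a) gives, w.h.p.\ for all $t$,
\begin{equation}\label{eq:G}
G_t\ge\frac1{M+1}\sum_J\sum_kp_J^kg_J^k-2\sum_J\frac{C^2}{\kappa_J}-B .
\end{equation}
Here and in Step 2, $k$ ranges over the episodes up to $t$ in which $J$ is active.

\paragraph{Step 2: one challenger.} The update of $p_J$ is a capped form of the Prod rule of \citet{cms}. Drop the index $J$. Since $|g^k|\le2\iota H$, we have $\eta|g^k|\le1/2$ and $\eta(g^k)^2\le\kappa$. Let $o_k=p^k(1+\eta g^k)-p^{k+1}\ge0$ be the amount removed by the cap. As $p$ starts at $1$ and stays positive, $\eta\sum_kp^kg^k\ge\sum_ko_k-1$. Moreover $p^{k+1}(1+o_k)=p^k(1+\eta g^k)$. Taking logarithms and using $p\le1$,
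\[
\sum_ko_k\ge\sum_k\log(1+o_k)\ge\sum_k\log(1+\eta g^k)\ge\eta\sum_k(g^k-\kappa).
\]
Since $\sum_ko_k\ge0$ and $1/\eta\le C^2/\kappa$, we conclude that
\begin{equation}\label{eq:prod}
\sum_kp_J^kg_J^k\ge\Bigl(\sum_k(U_J^k-\hat v_k-4\kappa_J)\Bigr)_+-\frac{C^2}{\kappa_J}.
\end{equation}

\paragraph{Step 3: calm intervals.} Let $J\subseteq[t_0,t]$ be calm and dyadic. If $\kappa_J>H$, then $X_J=0$, because $A_J\le H|J|$. Otherwise $J$ has a challenger, and $\sD_J\le\kappa_J$. By Lemma~\ref{lem:err}, after $N$ selections,
\[
O_J\le C\sqrt N-\kappa_JN\le C^2/(4\kappa_J).
\]
So this challenger is never retired. By Lemma~\ref{lem:omd} and $C^2\le\kappa_J^2|J|$, we have $\sum_{k\in J}(v_k^*-U_J^k)\le3\kappa_J|J|$. Hence the positive part in \eqref{eq:prod} is at least $X_J$.

\paragraph{Step 4: the total cost.} The variables $C^2/\kappa_J$ are independent and at most $C\sqrt K\le B$. Their means are
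\[
\EE\frac{C^2}{\kappa_J}=\frac{C^2|J|}F\log\Bigl(1+\frac F{C\sqrt{|J|}}\Bigr)\le\frac{\iota B|J|}K .
\]
Since $\sum_J|J|\le MK$, Lemma~\ref{lem:conc}(b) gives $\sum_JC^2/\kappa_J\le3\iota^2B$ w.h.p. Combining this with \eqref{eq:G}, \eqref{eq:prod} and Step 3 proves the lemma.\qed

\section{Proof of Main Results}
\subsection{Proof of Theorem~\ref{thm:tuned}}\label{app:tuned}
We first allow Restart$(B)$ to start at any episode $t_0$, with any selection rule. It has at most $3K/w$ blocks, each of length at most $w$. Since $B\ge\cR$, we have $K\sP/B\le B$ and $w\sD=C^2K^2\sD/B^2\le B$. Sum Lemmas~\ref{lem:omd} and~\ref{lem:err} over the blocks, with $\kappa=B/K$. W.h.p., for all $t$,
\begin{equation}\label{eq:restart}
\begin{aligned}
\sum_{k=t_0}^t(v_k^*-U^k)&\le\frac{3C^2K^2}{wB}+\frac{K\sP}B+w\sD\le5B,\\
\sum_{k\le t\text{ selected}}(U^k-R_k)&\le B+\frac{3CK}{\sqrt w}+w\sD\le5B .
\end{aligned}
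\end{equation}
If $t_0=1$ and every episode is selected, then $\sum_k(v_k^*-R_k)\le10B$. For any algorithm, Lemma~\ref{lem:conc}(a) gives w.h.p.
\begin{equation}\label{eq:real}
\DReg(T)\le\sum_{k=1}^K(v_k^*-R_k)+C\sqrt K .
\end{equation}
The theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
By \eqref{eq:rate} and \eqref{eq:real}, it suffices to show that $\sum_k(v_k^*-R_k)\lesssim\iota^4\cR$ w.h.p. We bound the regret \eqref{eq:split} of each phase. As before, we condition on the history before the phase and use the extended phase. Let $t$ be the last episode of the actual phase. Lemma~\ref{lem:gain} gives $G_t\ge-10\iota^2B$.

\paragraph{Phases with $B\ge\cR$.} Let $U^k$ be the main learner's reports. With sums over $k\in[t_0,t]$,
\[
A_{[t_0,t]}=\sum_k(v_k^*-U^k)+\sum_kU^k\bigl(1-(M+1)\one\{\sigma_k=0\}\bigr)+(M+1)\sum_{k:\,\sigma_k=0}(U^k-R_k).
\]
The middle sum is a martingale with increments bounded by $\iota H$. By \eqref{eq:restart} and Lemma~\ref{lem:conc}(a), $A_{[t_0,t]}\le5B+B+5\iota B\le\iota^2B$. So the phase has regret at most $11\iota^2B$, and at most $-39\iota^2B$ if it ends by doubling.

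If there are two or more such phases, all but the last have negative regret. The last has twice the budget of its predecessor, and $2\cdot11<39$, so their total is negative. If there is only one, its budget is at most $2\cR$. In either case these phases contribute at most $22\iota^2\cR$.

\paragraph{Phases with $B<\cR$.} We show that each has regret $\lesssim\iota^3\cR$. There are at most $M\le\iota$ of them, so this will finish the proof.

\emph{A calm partition.} Single episodes are calm, and subintervals of calm intervals are calm. Partition $[t_0,K]$ from left to right into maximal calm intervals $I_1,\dots,I_{S_0}$. For $i<S_0$, let $I_i^+$ be $I_i$ together with the next episode. Then $\sP_{I_i^+}>C^2$ or $(\sD_{I_i^+}/C)^{2/3}(2|I_i|)^{1/3}>1$. Different intervals $I_i^+$ contain different pairs $(k,k+1)$. By H\"older's inequality,
\[
S_0\le1+\sP/C^2+(\sD/C)^{2/3}(2K)^{1/3}\le4\cR^2/(C^2K).
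\]
Splitting each $I_i$ gives a partition of $[t_0,K]$ into consecutive calm dyadic intervals $J_1,\dots,J_S$ with
\begin{equation}\label{eq:S}
C^2KS\le8\iota\cR^2 .
\end{equation}
This partition depends only on $t_0$, the environment and the benchmark.

\emph{The test has not yet fired.} We have $G_{t-1}<40\iota^2B$, with $G_{t_0-1}=0$. By Lemma~\ref{lem:gain},
\begin{equation}\label{eq:X}
\sum_{J\subseteq[t_0,t-1]\text{ calm dyadic}}X_J\le50\iota^3B .
\end{equation}
The interval $[t_0,t-1]$ consists of $J_1,\dots,J_n$, for some random $n\ge0$, followed by a prefix of $J_{n+1}$. This prefix is a disjoint union of at most $M$ calm dyadic intervals $J$, and each satisfies $A_J\le X_J+14B$. For the other pieces, put
\[
a_j=\bigl[A_{J_j}-7C\sqrt{|J_j|}\bigr]_{[0,7F]} .
\]
Since $0\le\Theta_{J_j}\le F$, we have
\[
A_{J_j}\le7C\sqrt{|J_j|}+a_j+X_{J_j},\qquad(a_j-7\Theta_{J_j})_+\le X_{J_j}.
\]
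Episode $t$ adds at most $H$ to $A_{[t_0,t]}$. So \eqref{eq:X} yields
\begin{equation}\label{eq:A}
A_{[t_0,t]}\le H+14\iota B+50\iota^3B+7C\sqrt{SK}+\sum_{j\le n}a_j .
\end{equation}

\emph{The random taxes.} In the extended phase, the main learner's state depends only on the fixed rewards, the variables $\sigma_k$, and the trajectories of the episodes with $\sigma_k=0$. Its own policy generates those trajectories. Hence the sequence $(\hat v_k)_{k\ge t_0}$, and with it $(a_j)_{j\le S}$, is independent of $(\Theta_J)_J$.

Given $(a_j)$, the variables $(a_j-7\Theta_{J_j})_+$ are independent, lie in $[0,7F]$, and have means $a_j^2/(14F)$. Lemma~\ref{lem:conc}(b) holds for all partial sums at once, so it applies to the random index $n$. With \eqref{eq:X}, it gives w.h.p.
\[
\sum_{j\le n}\frac{a_j^2}{14F}\le2\sum_{j\le n}X_{J_j}+14F\iota\lesssim\iota^3B .
\]
By the Cauchy--Schwarz inequality, the identity $FB=C^2K$ and \eqref{eq:S},
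\[
\sum_{j\le n}a_j\lesssim\sqrt{S\iota^3C^2K}\lesssim\iota^2\cR .
\]
Substituting in \eqref{eq:A} gives $A_{[t_0,t]}\lesssim\iota^3\cR$. Since $G_t\ge-10\iota^2B$, the regret \eqref{eq:split} of the phase is $\lesssim\iota^3\cR$.\qed

\section{Useful Lemmas}
\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_N$ be adapted to a filtration, and let $m_i$ be the conditional mean of $X_i$ given the past. Each statement below holds with probability at least $1-2e^{-\iota}$, simultaneously for all $n\le N$, with sums over $i\le n$.
\begin{enumerate}
\item[(a)] If $m_i=0$ and $|X_i|\le b$, then $|\sum X_i|\le b\sqrt{2N\iota}$.
\item[(b)] If $0\le X_i\le b$, then $\sum X_i\le2\sum m_i+b\iota$ and $\sum m_i\le2\sum X_i+2b\iota$.
\item[(c)] If $m_i=0$ and $|X_i|\le1/2$, then $\sum X_i\le\sum X_i^2+\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the maximal Azuma--Hoeffding inequality. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. So the exponentials of $\sum(X_i-2m_i)/b$, $\sum(m_i/2-X_i)/b$ and $\sum(X_i-X_i^2)$ are supermartingales under the respective hypotheses. Ville's inequality gives (b) and (c).
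\end{proof}
Sums over selected episodes or stored samples are covered by setting all other terms to zero.

\end{document}
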